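# Finite Length of an Accelerated Proximal-Gradient Penalization Scheme for Tame Convex Problems with a Bounded Penalty Path

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a proximal-gradient penalization scheme with Nesterov-type inertial parameters $\alpha_n\approx1-a/n$ for convex bilevel problems in $\mathbb R^d$. The data, the step sizes and the penalization parameters are assumed to be definable in an o-minimal structure. The penalized problems are assumed to have a bounded selection of minimizers, which is the case when the solution set is bounded. For $a>3/2$, under step size conditions that involve no information on the growth of the inner function, we prove that the iterates have finite length and converge to an optimal solution. The optimality gap of the current penalized problem, multiplied by the step size, is $o(1/n^2)$, however slowly the penalization parameters grow. Neither the Attouch–Czarnecki condition, nor an error bound, nor a constraint qualification is needed. The constant $3/2$ is sharp: for every $a\in(0,3/2]$ the iterates can be unbounded under the remaining hypotheses.

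**Keywords** Proximal-gradient algorithm · Nesterov acceleration · Penalization · O-minimal structure · Finite length

**Mathematics Subject Classification** 65K05 · 90C25 · 03C64

## 1 Introduction and Preliminaries

Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $h,g:\mathbb R^d\to\mathbb R$ be convex functions whose gradients are Lipschitz continuous with constants $L_h,L_g>0$. This paper concerns the bilevel problem

$$\min_{x\in\arg\min g}\ \Phi(x):=f(x)+h(x).\tag{1}$$

Its solution set $\mathcal S$ is supposed to be nonempty, its optimal value is denoted by $\Phi^*$, and $g$ is normalized so that $\min g=0$.

Penalization schemes make one step of size $\lambda_n$ on $\Omega_n:=\Phi+\beta_ng$ and then increase $\beta_n$. They go back to Cabot [13] and to Attouch and Czarnecki [5]. Since [5], their convergence has usually been derived from the condition

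$$\sum_n\lambda_n\beta_n\left[g^*\left(\frac p{\beta_n}\right)-\sigma_{\arg\min g}\left(\frac p{\beta_n}\right)\right]<+\infty\tag{2}$$

for all normal vectors $p$ to $\arg\min g$ (see [6, 25, 26]). Here $g^*$ is the conjugate function and $\sigma$ denotes a support function. This condition ties the parameters to the growth of $g$ near its minimizers, which is rarely known.

Under (2), Boţ, Csetnek and Nimana [11] proved weak convergence in Hilbert spaces for a scheme with a constant inertial parameter. Among their motivations was the acceleration obtained in [7, 9], which requires inertial parameters tending to $1$. Merchav, Sabach and Teboulle [24] reached this regime, and proved convergence of the iterates under quadratic growth of the inner function. Boţ, Chenchene, Csetnek and Hulett [10] obtained weak convergence and little-$o$ rates for $\alpha_n\approx1-a/n$, $a>3$, and $\beta_n\approx n^\delta$. They assume a constraint qualification, together with either Hölderian growth and a matching lower bound on $\delta$, or $\delta=2$ and a weighted form of (2). Without geometric hypotheses, the outer rates in these works concern best or averaged iterates, and convergence to a single point is not obtained.

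We consider the scheme of [10, 24], written in the notation of [11].

**Algorithm 1** *Initialization:* Fix $x_0,x_1\in\mathbb R^d$, positive sequences $\{\lambda_n\}$ and $\{\beta_n\}$, and a sequence $\{\alpha_n\}$ in $[0,1]$.

*Iterative step:* For $n\ge1$ compute

$$y_n:=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}:=\operatorname{prox}_{\lambda_nf}\big(y_n-\lambda_n\nabla h(y_n)-\lambda_n\beta_n\nabla g(y_n)\big).$$

We show that for tame problems no condition of type (2) is needed. Suppose that the data and the parameters $\lambda_n,\beta_n$ are definable, and that the functions $\Omega_n$ eventually have minimizers in a fixed bounded set. Suppose also that $\beta_n\to\infty$, $\limsup\lambda_n\beta_n<1/L_g$ and $\sum n\lambda_n=\infty$, and that $\alpha_n\approx1-a/n$ with $a>3/2$ (see Assumption 1). Theorem 2 then gives

$$\sum_n\|x_{n+1}-x_n\|<+\infty,\qquad \lim_n x_n\in\mathcal S,\qquad \lambda_n\big(\Omega_n(x_{n+1})-\min\Omega_n\big)=o(n^{-2}).$$

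Theorem 3 shows that $3/2$ cannot be lowered.

Theorem 2 follows from a result on general definable time-dependent convex objectives (Theorem 1). For comparison, on a fixed convex objective the iterates are known to converge for $a\ge3$ [12, 14, 19]. The known rates are $o(n^{-2})$ for $a>3$ [7] and $O(n^{-2a/3})$ for $a\le3$ [3], and the associated flow can have infinite length [27]. Tracking bounds for time-dependent convex objectives, in terms of the variation per step, are given in [21]. The finite length theory for tame functions in [1] rests on a uniform sufficient decrease property, which is lost when $\alpha_n\to1$ and the objective moves.

The usual Lyapunov analysis compares two consecutive objectives at the same point, and (2) pays for the difference. We compare them at different points, related by an almost affine map that is read off from the John ellipsoids of their sublevel sets. Axes that shrink faster than $n^{-1/2}$ are absorbed by the dissipation of the discrete step, an effect related to the gradient correction of [28]. This is the origin of $3/2=1+1/2$. A localized form of the same estimate then shows that the iterates are almost self-contracted on long time scales.

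Several ingredients are borrowed. The selection of a definable path of worst cases comes from [17, 22], and comparison with a moving minimizer from [2, 4]. The mean width argument in Lemma 8 adapts [15, 16, 23].

We close this section with some preliminaries. We fix an o-minimal structure on the real field and call its sets and maps *definable* [18]. Examples are the semialgebraic sets and the structure generated by the exponential function [29]. A family $(F_t)$ of functions is definable if $\{(t,x,s):F_t(x)\le s\}$ is. Sets described by first-order formulas in definable data are definable. We use three standard facts.

* *Monotonicity* [18, Chapter 3]. The domain of a definable real function of one variable splits into finitely many points and intervals on which the function is continuous and monotone. In a definable family, the number of pieces is uniformly bounded.
* *Definable choice* [18, Chapter 6]. A definable family of nonempty sets has a definable selection.
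* *John's theorem* [20]. For a compact convex set $Q\subseteq\mathbb R^d$ of dimension $r$, there are a point $c$ and a $d\times r$ matrix $A$ with nonzero orthogonal columns such that $c+A\mathbb B\subseteq Q\subseteq c+rA\mathbb B$.

Here $\mathbb B$ is the closed unit ball of the appropriate dimension. We write $d_H$ for the Hausdorff distance, $\delta_Q$ for the indicator function of $Q$, and $[F\le s]$ for a sublevel set.

A definable function $e\ge0$ on a half-line is called *negligible* if $\sum_ne(n)/n<+\infty$. By monotonicity and Cauchy condensation, this is equivalent to $\sum_je(2^j)<+\infty$. A negligible function is eventually nonincreasing and tends to $0$. Sums, positive multiples and dilates $t\mapsto e(ct)$ of negligible functions are negligible.

## 2 Technical Lemmas

Algorithm 1 will be analyzed under the following hypotheses.

**Assumption 1**

* (I) The functions $f,h,g$ are definable, and $\lambda_n=\lambda(n)$, $\beta_n=\beta(n)$ for definable $\lambda,\beta:[1,\infty)\to(0,\infty)$.
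* (II) $\beta_n\to+\infty$, $\limsup_n\lambda_n\beta_n<1/L_g$ and $\sum_nn\lambda_n=+\infty$.
* (III) $\alpha_n=1-a/n+O(n^{-1-\eta_0})$ for some $a>3/2$ and $\eta_0>0$.
* (IV) Some bounded set meets $\arg\min\Omega_n$ for all large $n$.

**Remark 1** Condition (III) covers $\alpha_n=n/(n+a)$ and the original choice of [9], for which $a=3$.

Condition (IV) holds whenever $\mathcal S$ is bounded and $\beta_n\to\infty$. To see this, take $u\in\mathcal S$ and a ball centered at $u$ that contains $\mathcal S$ in its interior. For large $n$ we have $\Omega_n>\Phi^*=\Omega_n(u)$ on its boundary, since otherwise compactness and lower semicontinuity would give a point of $\mathcal S$ there. By convexity, $\Omega_n$ attains its minimum inside the ball.

It is convenient to work with the more general iteration

$$y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{\psi_n}\big(y_n-\nabla\phi_n(y_n)\big).\tag{3}$$

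**Assumption 2** For all large real $t$, the function $\psi_t$ is proper, convex and lower semicontinuous, and $\phi_t$ is convex with $L$-Lipschitz gradient, where $L<1$ is fixed. The family $F_t:=\phi_t+\psi_t$ is definable, and some bounded set meets $\arg\min F_n$ for all large $n$. Assumption 1(III) holds, and $\|x_n\|$ grows at most polynomially in $n$.

Assumption 2 is in force up to and including Theorem 1. Statements involving $t$, $n$ or $N$ are meant for large values, and $C$ denotes a constant that may change from line to line.

The set of $t$ for which $F_t$ has a minimizer in a suitable fixed ball is definable and unbounded, so it contains a half-line. Hence there is a bounded definable path $z(t)\in\arg\min F_t$. Let $B$ be any closed ball containing this path.

Put $\gamma:=a-1>1/2$. Fix a rational $\eta\in(0,\min\{\eta_0,1\}]$ so small that

$$\kappa:=\tfrac12+\eta\qquad\text{satisfies}\qquad\nu:=\tfrac13(\gamma-\kappa-\eta)>0,$$

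and set $U_t:=t^2F_t$. The first three lemmas are geometric and do not involve the iterates.

**Lemma 1** *Let $\Lambda\ge2$.*

* (i) *If $u$ is a bounded definable path, then $t\|u(t)-u(t-1)\|$ and $\sup_{t\le s\le\Lambda t}\|u(s)-u(t)\|$ are negligible.*
* (ii) *The same holds, in the supremum norm on $B$, for a definable family $T_t$ of nonexpansive maps that is uniformly bounded on $B$.*
* (iii) *If $Q_t$ is a definable, uniformly bounded family of nonempty compact convex sets, then $t\,d_H(Q_t,Q_{t-1})$ is negligible.*
* (iv) *There is a negligible $e$ such that every nonempty set $B\cap[F_{t-1}\le s]$ lies within Hausdorff distance $e(t)/t$ of some nonempty set $B\cap[F_t\le s']$.*
* (v) *If $u$ is definable and $ct^p\le u(t)\le Ct^q$ with $c>0$, then $t\big(u(t)/u(t-1)-1\big)$ converges to a number in $[p,q]$.*

*Proof* (i) The coordinates of $u$ are bounded and eventually monotone, so $u$ has finite variation on a half-line. The intervals $[2^j,\Lambda2^j]$ have bounded overlap, and both claims follow.

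(ii) For either of the two quantities, choose a definable $X(t)\in B$ that realizes at least half of it, and put $u(t):=T_t(X(t))$. Then

$$\|T_s(X(t))-T_t(X(t))\|\le\|u(s)-u(t)\|+\|X(s)-X(t)\|,$$

and (i) applies.

(iii) Choose a definable unit vector $p(t)$ with $d_H(Q_t,Q_{t-1})=|\sigma_{Q_t}(p(t))-\sigma_{Q_{t-1}}(p(t))|$, and put $u(t):=\sigma_{Q_t}(p(t))$. The distance is at most $|u(t)-u(t-1)|+C\|p(t)-p(t-1)\|$, and (i) applies.

(iv) Let $\delta(t)$ be the supremum over $s$ of the infimum over $s'$ of the distance in question. Choose a definable level $s(t-1)$ that realizes at least $\delta(t)/2$, and let $Q_t:=B\cap[F_t\le s(t)]$. Then $\delta(t)\le2d_H(Q_{t-1},Q_t)$. By (iii), we may take $e(t):=t\delta(t)+1/t$.

(v) The limit exists in $[-\infty,+\infty]$ by monotonicity. If it lay outside $[p,q]$, multiplying the ratios $u(n)/u(n-1)$ would contradict the bounds. □

**Lemma 2** *Let $H_t\ge-1$ be a definable family of lower semicontinuous convex functions whose sublevel sets $[H_t\le1]$ are nonempty and uniformly bounded. There are a negligible $e$ and a definable family of $(\kappa+\eta)$-Lipschitz affine maps $T_t$ with bounded coefficients such that the following holds. For every $x\in[H_{t-1}\le1]$ there is $v$ with*

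$$H_t(v)\le H_{t-1}(x)+\frac{e(t)}t,\qquad\|T_t(x)\|\le e(t),\qquad\|t(v-x)-T_t(x)\|\le t^{-\kappa}.$$

*Proof* The dimension $r$ of $[H_t\le1]$ is eventually constant. Choose $c(t)$ and $A(t)=(a_1(t),\dots,a_r(t))$ definably as in John's theorem. Both are bounded. The compact convex set

$$Q_t:=\{(p,s)\in\mathbb R^r\times\mathbb R:\ H_t(c(t)+A(t)p)\le\min\{s,1\},\ s\le3\}$$

lies in $r\mathbb B\times[-1,3]$ and contains the unit ball centered at $o:=(0,2)$. Let $\delta=\delta(t):=d_H(Q_t,Q_{t-1})$. By Lemma 1(iii), $t\delta(t)$ is negligible.

Every $q\in Q_{t-1}$ can be written as $q'+\delta b$ with $q'\in Q_t$ and $\|b\|\le1$. Consequently,

$$\frac{q+\delta o}{1+\delta}=\frac{q'+\delta(o+b)}{1+\delta}\in Q_t.$$

Write $x=c(t-1)+A(t-1)p$ with $\|p\|\le r$, and apply this to $q=(p,H_{t-1}(x))$. The point $v:=c(t)+A(t)p/(1+\delta)$ satisfies $H_t(v)\le H_{t-1}(x)+3\delta$, and

$$v-x=c(t)-c(t-1)+\sum_ip_ib_i(t),\qquad b_i(t):=\frac{a_i(t)}{1+\delta}-a_i(t-1).$$

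By Lemma 1(i), $t\|v-x\|$ is bounded by a negligible function that does not depend on $x$.

Call $i$ *thin* if $t^\kappa\|a_i(t)\|\to0$, and *thick* otherwise. For thin $i$, Lemma 1(i) applied to $t^\kappa a_i(t)$, together with $\delta=o(1/t)$, gives $b_i(t)=o(t^{-1-\kappa})$.

For thick $i$, monotonicity gives $C^{-1}t^{-\kappa}\le\|a_i(t)\|\le C$. The unit vectors $a_i(t)/\|a_i(t)\|$ converge to orthonormal vectors $u_i$ and have increments $o(1/t)$. Lemma 1(v) therefore yields

$$\frac{t\,b_i(t)}{\|a_i(t-1)\|}\to-\rho_iu_i\qquad\text{with }\rho_i\in[0,\kappa].$$

Define

$$T_t(x):=t\big(c(t)-c(t-1)\big)+t\sum_{i\text{ thick}}\frac{\langle x-c(t-1),a_i(t-1)\rangle}{\|a_i(t-1)\|^2}\,b_i(t).$$

Its linear part converges to $-\sum\rho_iu_iu_i^\top$, which has norm at most $\kappa$, and its constant part is bounded. The difference $t(v-x)-T_t(x)$ consists of the thin terms, so it is $o(t^{-\kappa})$ uniformly in $x$. All assertions follow. □

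We need this transport uniformly with respect to the scale, in a global and in a local setting. Fix $\Lambda\ge2$.

**(G)** Fix rationals $0<m<\mu$. A *datum at time $N$* is a pair $(X,R)$ with $X=0$ and $1\le R\le N^m$. We put $V_t:=U_t-\min U_t$.

**(L)** Fix $K\ge1$ and put $\mu:=0$. Let

$$\mathcal M_t(Y):=\min_y\Big\{U_t(y)+\frac1{2K}\|y-Y\|^2\Big\},\qquad P_t:=\operatorname{prox}_{KU_t}.$$

A *datum at time $N$* is a pair $(X,R)$ with $X\in B$, $0<R\le1$ and $\|P_N(X)-X\|\le R$. We put $V_t:=U_t-\mathcal M_t(X)$.

Recall from [8] that $P_t$ and $\mathrm{Id}-P_t$ are nonexpansive and that $\nabla\mathcal M_t=(\mathrm{Id}-P_t)/K$. Since $P_t$ fixes $z(t)$, Lemma 1(ii) applies to $P_t$.

**Lemma 3** *In each setting there is a negligible $e$ with the following property. Let $(X,R)$ be a datum at an integer time $N$, and put $\varepsilon:=e(N)\max\{1,R\}$ and $Q:=X+R\mathbb B$. Then there are $(\kappa+\eta)$-Lipschitz affine maps $D_n$, $N<n\le\Lambda N$, such that:*

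* (i) *$\sum_n\max_Q\|D_{n+1}-D_n\|\le\varepsilon$;*
* (ii) *if $x\in Q$ and $V_{n-1}(x)\le R^2$, then $\|D_n(x)\|\le\varepsilon$, and some $v$ satisfies*

$$V_n(v)+\frac{\|n(v-x)-D_n(x)\|^2}{2(1-L)}\le\Big(1+\frac\mu n\Big)V_{n-1}(x)+\frac{\varepsilon(R+\varepsilon)}n.\tag{4}$$

*Proof* *Step 1: reduction to one path of data.* Allow $N$ to be real. Call $s\ge0$ *admissible* for $(N,X,R)$ if the following holds with $\varepsilon=s\max\{1,R\}$. There is an affine map $D^0$ such that, for every real $t\in[N+1,\Lambda N]$, some $(\kappa+\eta)$-Lipschitz affine map $D$ satisfies $\max_Q\|D-D^0\|\le\varepsilon$ and satisfies (ii) with $(t,D)$ in place of $(n,D_n)$. This is a first-order condition, and it persists when $s$ increases.

Let $s(N,X,R)$ be the minimum of $1$ and the infimum of the admissible numbers. Let $e_0(N)$ be its supremum over all data at time $N$. Choose a definable path of data with $s(N,X(N),R(N))\ge e_0(N)/2$. Steps 2 and 3 show that along any definable path of data some negligible function is admissible. Hence $e_0$ is negligible, and $e_0(N)+1/N$ is admissible for all data.

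With this value of $s$, choose $D^0$ and $D$ definably. The coefficients of $p\mapsto(D-D^0)(X+Rp)$ are bounded by $\varepsilon$. As functions of $t$, they have a number of monotonicity pieces that is bounded independently of $(N,X,R)$. Their total variation is therefore at most $C\varepsilon$, and a constant multiple of $e_0(N)+1/N$ has the required properties.

In the next two steps, $(X,R)=(X(N),R(N))$ and $t\in[N+1,\Lambda N]$.

*Step 2: setting (G).* Put $\rho(t):=\sup_{s\le t}R(s)+\sup_s\|z(s)\|$. This function is nondecreasing, and Lemma 1(v) gives $\rho(t)/\rho(t-1)\le1+\mu/t$. Since $R(\cdot)\ge1$ is either bounded or eventually increasing, it follows that $\rho(t)\le CR$ on $[N,\Lambda N]$.

Apply Lemma 2 to

$$H_t(p):=\rho(t)^{-2}\,V_t\big(z(t)+\rho(t)p\big)+\delta_{\mathbb B}(p).$$

If $x$ is as in (ii), then $p:=(x-z(t-1))/\rho(t-1)$ belongs to $[H_{t-1}\le1]$. Let $q$ be the point that Lemma 2 associates with $p$, and set

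$$v:=z(t)+\rho(t-1)q,\qquad D(x):=t\big(z(t)-z(t-1)\big)+\rho(t-1)T_t(p).$$

By convexity and $V_t(z(t))=0$,

$$V_t(v)\le\rho(t-1)\rho(t)H_t(q)\le\Big(1+\frac\mu t\Big)V_{t-1}(x)+\frac{CR^2e(t)}t.$$

Moreover, $\|t(v-x)-D(x)\|^2\le CR^2t^{-1-2\eta}$, and $\|D(x)\|/R$ is bounded by a negligible function of $N$.

Let $M_t$ be the linear part of $T_t$ and put $D^0(x):=M_N(x-z(N))$. We have $\|T_t(0)\|\le e(t)$, because $H_{t-1}(0)=0$. Lemma 1(i), applied to $M_t$ and $z(t)$, now bounds $\max_Q\|D-D^0\|/R$ by a negligible function of $N$.

*Step 3: setting (L).* By Lemma 1, there is a positive nonincreasing negligible $e_1$ such that $e_1(N)$ bounds each of

$$\|X(s)-X\|,\quad|R(s)-R|,\quad\max_B\|P_s-P_N\|,\quad s\|X(s)-X(s-1)\|,\quad s\max_B\|P_s-P_{s-1}\|$$

for $s\in[N,\Lambda N]$. Write $e_1$ for $e_1(N)$. Within distance $e_1$ of $X$ we have $\|\nabla\mathcal M_s\|\le R+2e_1$. On $B$ we have $\|\nabla(\mathcal M_t-\mathcal M_{t-1})\|\le e_1/t$. Thus $\chi(s):=\mathcal M_s(X(s))-\mathcal M_s(X)$ satisfies

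$$|\chi(s)|\le e_1(R+2e_1),\qquad|\chi(t)-\chi(t-1)|\le\frac{e_1(R+3e_1)}t.\tag{5}$$

Put $\rho(s):=R(s)+3e_1(s/\Lambda)$. On $[N,\Lambda N]$ we have $R+2e_1\le\rho(s)\le R+4e_1(N/\Lambda)$. Define

$$H_s:=\rho(s)^{-2}\big(U_s-\mathcal M_s(X(s))\big)+\delta_{X(s)+\rho(s)\mathbb B}.$$

This family does not depend on $N$. It satisfies $H_s\ge-1$ and $H_s(P_s(X(s)))\le0$, so Lemma 2 applies.

If $x$ is as in (ii), then (5) shows that $H_{t-1}(x)\le1$. For the corresponding point $v$ we obtain

$$V_t(v)-V_{t-1}(x)\le\rho(t)^2\frac{e(t)}t+|\rho(t)^2-\rho(t-1)^2|+|\chi(t)-\chi(t-1)|.$$

Take $D:=T_t$ and $D^0:=T_N$, so that $\|t(v-x)-D(x)\|^2\le N^{-2\eta}/t$. Lemma 1(i) applies to the bounded function $\rho$ and to the coefficients of $T_t$. Together with (5), this shows that a negligible function of $N$ is admissible. □

We now turn to the iterates. Put

$$w_n:=n(x_{n+1}-x_n),\qquad\bar w_n:=n(y_n-x_n)=\Big(1-\frac\gamma{n-1}+O(n^{-1-\eta})\Big)w_{n-1}.\tag{6}$$

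The descent lemma, the convexity of $\phi_n$ and the optimality condition of the proximal step give, for every $v$,

$$F_n(x_{n+1})+\frac{1-L}2\|x_{n+1}-y_n\|^2\le F_n(v)+\frac12\|v-y_n\|^2-\frac12\|v-x_{n+1}\|^2.\tag{7}$$

After multiplication by $n^2$, this becomes

$$U_n(x_{n+1})+\frac12\|w_n\|^2+\frac{1-L}2\|w_n-\bar w_n\|^2\le U_n(v)+\frac12\|\bar w_n\|^2+\langle n(v-x_n),w_n-\bar w_n\rangle.\tag{8}$$

**Lemma 4** *In each setting there is a negligible $e$ with the following property. Let $(X,R)$ be a datum at an integer time $N$, and put $\varepsilon:=e(N)\max\{1,R\}$ and $E_n:=V_n(x_{n+1})+\frac12\|w_n\|^2$. If $N\le k<l\le\Lambda N$ and*

$$\|x_{n+1}-X\|\le R,\qquad\|w_n\|\le R,\qquad V_n(x_{n+1})\le R^2\qquad(k\le n<l),$$

*then*

$$E_l+3\nu\sum_{n=k}^{l-1}\frac{\|w_n\|^2}n\le E_k+\mu\sum_{n=k}^{l-1}\frac{V_n(x_{n+1})}n+\varepsilon\big(R+\|w_l\|+\varepsilon\big).\tag{9}$$

*Proof* Start with the function $e$ of Lemma 3, enlarged so that $e(N)\ge N^{-\eta}$. For $k<n\le l$, put $d_n:=D_n(x_n)$ and let $v$ be given by (4) for $x=x_n$. By Young's inequality,

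$$\langle n(v-x_n)-d_n,w_n-\bar w_n\rangle\le\frac{\|n(v-x_n)-d_n\|^2}{2(1-L)}+\frac{1-L}2\|w_n-\bar w_n\|^2.$$

Hence (8), (4) and (6) yield

$$E_n\le E_{n-1}+\frac\mu nV_{n-1}(x_n)-\frac\gamma{n-1}\|w_{n-1}\|^2+\langle d_n,w_n-w_{n-1}\rangle+\frac{C\varepsilon(R+\varepsilon)}n.$$

Summation by parts gives

$$\sum_{n=k+1}^l\langle d_n,w_n-w_{n-1}\rangle=\langle d_l,w_l\rangle-\langle d_{k+1},w_k\rangle-\sum_{n=k+1}^{l-1}\langle d_{n+1}-d_n,w_n\rangle.$$

Since $\|d_{n+1}-d_n\|\le\max_Q\|D_{n+1}-D_n\|+(\kappa+\eta)\|w_n\|/n$, the right-hand side is at most

$$\varepsilon\|w_l\|+2\varepsilon R+(\kappa+\eta)\sum_{n=k}^{l-1}\frac{\|w_n\|^2}n.$$

We have $\gamma-\kappa-\eta=3\nu$, and $\mu V_n\ge0$ in both settings. So (9) follows once $e$ is multiplied by a constant. □

The next lemma is a Fejér-type estimate with a moving reference point. Set

$$J_n(z):=\langle x_n-z,w_n\rangle+\frac\gamma2\|x_n-z\|^2,\qquad q(k,l):=\Big(\max_{k\le n\le l}\|w_n\|^2+\sum_{n=k}^l\frac{\|w_n\|^2}n\Big)^{1/2}.$$

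The quantity $q$ increases with the interval $[k,l]$ and is subadditive over adjacent intervals.

**Lemma 5** (i) *For every $z\in\operatorname{dom}F_n$,*

$$J_n(z)-J_{n-1}(z)+\frac{U_n(x_{n+1})-U_n(z)}n\le\frac2n\|w_{n-1}\|^2+Cn^{-1-\eta}\|x_n-z\|\,\|w_{n-1}\|.\tag{10}$$

(ii) *Let $k$ be large, and let $z_k,\dots,z_l$ satisfy $F_n(z_n)\le F_n(x_{n+1})$ for $k<n\le l$. With $\zeta:=\sum_{n=k+1}^l\|z_n-z_{n-1}\|$,*

$$\|x_l-z_l\|\le\|x_k-z_k\|+C\big(q(k,l)+\zeta\big).$$

*Proof* (i) Expanding and using (6), we get

$$J_n(z)-J_{n-1}(z)\le\langle x_n-z,w_n-\bar w_n\rangle+\frac{\|w_{n-1}\|^2}{n-1}+Cn^{-1-\eta}\|x_n-z\|\,\|w_{n-1}\|.$$

Now apply (8) with $v=z$, divided by $n$, and use $\|\bar w_n\|\le\|w_{n-1}\|$.

(ii) Put $r_n:=\|x_n+w_n/\gamma-z_n\|$, $Z:=\max_{k\le n\le l}r_n$ and $q:=q(k,l)$. Completing the square gives

$$J_n(z_n)=\frac\gamma2r_n^2-\frac1{2\gamma}\|w_n\|^2,\qquad J_{n-1}(z_n)-J_{n-1}(z_{n-1})\le\gamma(Z+\zeta)\|z_n-z_{n-1}\|.$$

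Sum (10) with $z=z_n$ up to an index at which $r_n=Z$. We obtain $Z^2\le r_k^2+bZ+b^2$ with $b=C(q+\zeta)$. Hence $Z\le r_k+2b$, and the claim follows because $\|w_n\|\le q$. □

**Lemma 6** *The sequence $\{x_n\}$ is bounded. Moreover, $W_n:=U_n(x_{n+1})-\min U_n+\frac12\|w_n\|^2$ satisfies $W_n\to0$ and $\sum_nW_n/n<+\infty$.*

*Proof* We work in setting (G) with $\Lambda=2$, so that $E_n=W_n$. Put

$$\Gamma_n:=1+W_n+\nu J_n(z(n)).$$

Since $\nu<\gamma$, the quadratic form $\frac12\|w\|^2+\nu\langle x,w\rangle+\frac{\nu\gamma}2\|x\|^2$ is positive definite. Thus $\Gamma_n\ge1+V_n(x_{n+1})$, and there is $C_1\ge1$ such that $\|x_n\|^2$, $\|x_{n+1}\|^2$ and $\|w_n\|^2$ are at most $C_1\Gamma_n$. By (7) with $v=z(n)$ and the polynomial growth of $\|x_n\|$,

$$p:=\limsup_n\frac{\log\Gamma_n}{\log n}\in[0,+\infty).$$

Take any rationals $\mu>m>p/2$ and let $R^2:=2^{\mu+1}C_1\Gamma_N$. For large $N$, the pair $(0,R)$ is a datum at time $N$. Let $N<l\le2N$, and suppose that $\Gamma_n\le2^{\mu+1}\Gamma_N$ for $N\le n<l$. Then (9) applies with $k=N$.

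Add to (9) $\nu$ times the sum of (10) over $N<n\le l$, taken with $z=z(n)$. Each change of reference point costs at most $CR\|z(n)-z(n-1)\|$, and $V_N(x_{N+1})/N\le R^2/N$. For a suitable negligible $e$, we obtain

$$\Gamma_l+\nu\sum_{n=N}^{l-1}\frac{W_n}n\le\Gamma_N+\mu\sum_{n=N}^{l-1}\frac{V_n(x_{n+1})}n+e(N)(\Gamma_N+\Gamma_l).\tag{11}$$

The same inequality holds for the smaller values of $l$. Since $V_n(x_{n+1})\le\Gamma_n$, the discrete Gronwall inequality gives

$$\Gamma_l\le\frac{1+e(N)}{1-e(N)}\exp\Big(\frac\mu{1-e(N)}\sum_{n=N}^{2N-1}\frac1n\Big)\Gamma_N=\big(2^\mu+o(1)\big)\Gamma_N.$$

By induction on $l$, this bound and (11) hold for all $N<l\le2N$. It follows that $p\le\mu$. As $\mu$ can be arbitrarily close to $p/2$, we conclude that $p=0$.

We may therefore take $\mu\le\nu/2$. Then (11) gives

$$(1-e(N))\Gamma_{2N}+\frac\nu2\sum_{n=N}^{2N-1}\frac{W_n}n\le(1+e(N))\Gamma_N.$$

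Since $\sum_je(2^j)<+\infty$, the sequence $\Gamma_{2^j}$ is bounded. Hence $\Gamma_n$ is bounded and $\sum_nW_n/n<+\infty$.

Finally, (9) with $N=k$ and a fixed large $R$ shows that $W_l\le W_k+o(1)$ as $l\to\infty$, uniformly for $l/2\le k<l$. The minimum of $W_k$ over this range tends to $0$ by summability, so $W_l\to0$. □

From now on, $B$ is chosen to contain all iterates as well. For an integer $K\ge2$ put

$$N_i:=2^{Ki},\qquad q_i:=q(N_i,N_{i+1}),\qquad\Delta_i:=\operatorname{diam}\{x_n:N_i\le n\le N_{i+1}\}.$$

By the Cauchy–Schwarz inequality and Lemma 6,

$$\Delta_i\le\sum_{n=N_i}^{N_{i+1}-1}\|x_{n+1}-x_n\|\le\sqrt K\,q_i\to0.\tag{12}$$

The last lemma of this section is an approximate converse of (12).

**Lemma 7** *There is a constant $C_*$, independent of $K$, and for each $K$ a positive summable sequence $\{\epsilon_i\}$, such that for large $i$*

$$q_i\le\frac{C_*}{\sqrt K}\big(\Delta_{i-1}+\Delta_i+q_{i-1}+q_i+\epsilon_i\big).$$

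*Proof* All constants in this proof are independent of $K$. We work in setting (L) with $\Lambda=4^K$. By Lemma 1(ii), we may enlarge the function $e$ of Lemma 4 so that it is positive and

$$\sum_{N<n\le\Lambda N}\max_B\|P_n-P_{n-1}\|\le e(N).$$

Put $N:=N_{i-1}$, $X:=x_N$ and $\epsilon_i:=Ke(N)$, and let $r$ be the sum in parentheses in the statement. For $N\le n\le N_{i+1}$, the norms of $x_n-X$, $x_{n+1}-X$ and $w_n$ are at most $r$. On this range the points $z_n:=P_n(X)$ form a path of length at most $r$. Put $Z:=\|z_N-X\|$. By the definition of $\mathcal M_n$,

$$V_n(z_n)=-\frac{\|z_n-X\|^2}{2K},\qquad V_n(x_{n+1})\ge-\frac{r^2}{2K}.\tag{13}$$

With $b_n:=w_n+\gamma(x_n-X)$ we have

$$J_{n-1}(z_n)-J_n(z_n)=J_{n-1}(X)-J_n(X)+\langle z_n-X,b_n-b_{n-1}\rangle.$$

By summation by parts, the sum of these terms over $N<n\le N_i$ is at most $Cr(r+Z)$. Over the same range, $K/2\le\sum1/n\le K$. Summing (10) with $z=z_n$ therefore gives

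$$\sum_{N<n\le N_i}\frac{V_n(x_{n+1})}n+\frac14\max\{Z-r,0\}^2\le Cr(r+Z).$$

The first sum is at least $-r^2/2$ by (13). Hence $Z\le Cr$, and then $\sum_{N<n\le N_i}E_n/n\le Cr^2$. So there is $k\in(N,N_i]$ with $E_k\le C_2r^2/K$.

Choose $C_3\ge1$ with $Z\le C_3r$ and $C_3^2\ge C_2+C_3+2$, and put $R:=C_3r$. For large $i$ we have $R\le1$, so $(X,R)$ is a datum at time $N$. Since $e(N)\le r/K$, Lemma 4 gives, by induction on $l\in[k,N_{i+1}]$,

$$E_l+3\nu\sum_{n=k}^{l-1}\frac{\|w_n\|^2}n\le(C_2+C_3+2)\frac{r^2}K\le R^2.$$

Together with (13), this implies $q_i^2\le Cr^2/K$. □

## 3 Finite Length of the Iterates and Convergence of the Objective Function Values

In this section we prove the main results. The role usually played by the Opial lemma is taken by a bound on the length of inscribed polygons.

**Lemma 8** *There is a constant $C_0$ such that, for all integers $n_0<n_1<\dots<n_m$ with $n_0$ large,*

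$$\sum_{j<m}\|x_{n_{j+1}}-x_{n_j}\|\le C_0\Big(1+\sum_{j<m}q(n_j,n_{j+1})\Big).$$

*Proof* Let $\zeta_n:=e(n)/n>0$ be the summable sequence given by Lemma 1(iv), and put

$$\tau_j:=\sum_{i<j}q(n_i,n_{i+1})+\sum_{n_0<n\le n_j}\zeta_n.$$

*Step 1.* We claim that there is $C_4$ such that, for all $i<j\le k$, some point $z$ satisfies

$$\|z-x_{n_k}\|\le C_4(\tau_k-\tau_i),\qquad\|x_{n_j}-z\|\le\|x_{n_i}-z\|+C_4(\tau_j-\tau_i).\tag{14}$$

Let $S_n:=B\cap[F_n\le F_n(x_{n+1})]$ and $Q_{n_i}:=S_{n_i}$. Given $Q_{n-1}$, use Lemma 1(iv) to choose a nonempty sublevel set $Q_n'$ of $F_n$ in $B$ with $d_H(Q_n',Q_{n-1})\le\zeta_n$. Put $Q_n:=Q_n'\cap S_n$. Sublevel sets are nested, so $Q_n$ equals $Q_n'$ or $S_n$.

Let $l$ be the last index in $[n_i,n_k]$ with $Q_l=S_l$. For $l<n\le n_k$ we have $Q_n=Q_n'$. Starting from $z_l':=x_{l+1}\in Q_l$, we can thus choose $z_n'\in Q_n$ with $\|z_n'-z_{n-1}'\|\le\zeta_n$. Lemma 5(ii) gives $\|x_{n_k}-z_{n_k}'\|\le C(\tau_k-\tau_i)$.

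Now go backwards from $z_{n_k}:=z_{n_k}'$. Since $Q_n\subseteq Q_n'$, we can choose $z_{n-1}\in Q_{n-1}$ with $\|z_n-z_{n-1}\|\le\zeta_n$, down to the index $n_i$. Lemma 5(ii) on $[n_i,n_j]$ shows that $z:=z_{n_i}$ satisfies (14).

*Step 2.* Put $\theta:=1/(6(d+2))$ and $p_j:=(x_{n_j},C_4\tau_j/\theta)\in\mathbb R^{d+1}$. These points are distinct. For $i<j\le k$ let

$$u:=p_j-p_i,\qquad v:=p_k-p_i,\qquad v':=(z,C_4\tau_k/\theta)-p_i.$$

By (14), we have $\|v-v'\|\le\theta\|v\|$ and $\|u-v'\|\le\|v'\|+\theta\|u\|$. The second inequality implies $\langle u,v'\rangle\ge-\theta\|u\|\|v'\|$ and $(1-\theta)\|u\|\le2\|v'\|$. Consequently,

$$\langle u,v\rangle\ge-3\theta\|u\|\|v\|,\qquad\|u\|\le4\|v\|.\tag{15}$$

Fix $i<m$ and consider the unit vectors in the directions $p_k-p_i$, $k>i$. By Carathéodory's theorem and (15), every point of their convex hull has squared norm at least $\frac1{d+2}-3\theta=:c^2>0$. Normalizing the point of least norm, we get a unit vector $s_i$ with $\langle s_i,p_k-p_i\rangle\ge c\|p_k-p_i\|$ for all $k>i$. For unit vectors $s$ with $\|s-s_i\|\le c/2$, (15) then gives

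$$\langle s,p_k-p_i\rangle\ge\frac c8\|p_{i+1}-p_i\|\qquad(k>i).$$

The function $s\mapsto\min_{k\ge i}\langle s,p_k\rangle$ is nondecreasing in $i$. From $i$ to $i+1$ it increases by at least $\frac c8\|p_{i+1}-p_i\|$ on a spherical cap of fixed size. Integrating over the sphere and summing over $i$, we obtain

$$\sum_{i<m}\|p_{i+1}-p_i\|\le C\operatorname{diam}\{p_0,\dots,p_m\}\le C(1+\tau_m).$$

This proves the lemma. □

**Theorem 1** *Let $\{x_n\}$ be generated by (3) under Assumption 2. Then:*

* (i) *$\sum_n\|x_{n+1}-x_n\|<+\infty$, so $\{x_n\}$ converges;*
* (ii) *$F_n(x_{n+1})-\min F_n=o(n^{-2})$ and $\|x_{n+1}-x_n\|=o(n^{-1})$;*
* (iii) *$\sum_{n\ge n_0}n\big(F_n(x_{n+1})-\min F_n+\|x_{n+1}-x_n\|^2\big)<+\infty$ for large $n_0$.*

*Proof* Statements (ii) and (iii) are contained in Lemma 6.

For (i), choose in each interval $[N_i,N_{i+1}]$ an index $k_i$ with $\|x_{k_i}-x_{N_i}\|\ge\Delta_i/2$. Apply Lemma 8 to the indices $N_i$ and $k_i$, with repetitions removed. For $i_0$ large and any $i_1>i_0$, we get

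$$\sum_{i=i_0}^{i_1}\Delta_i\le2C_0(1+2\Sigma),\qquad\text{where }\Sigma:=\sum_{i=i_0}^{i_1}q_i.$$

Summing Lemma 7 over $i_0<i\le i_1$ now gives

$$\Sigma\le q_{i_0}+\frac{C_*}{\sqrt K}\Big(4C_0+(8C_0+2)\Sigma+\sum_i\epsilon_i\Big).$$

Neither $C_0$ nor $C_*$ depends on $K$, so we can choose $K$ with $C_*(8C_0+2)\le\sqrt K/2$. Then $\Sigma$ is bounded independently of $i_1$, and (i) follows from (12). □

To state the result for problem (1), let

$$\omega(\beta):=\Phi^*-\inf(\Phi+\beta g)\ge0$$

denote the error of the exactly solved penalized problem.

**Theorem 2** *Let $\{x_n\}$ be generated by Algorithm 1 under Assumption 1, and put $r_n:=\Omega_n(x_{n+1})-\min\Omega_n$. Then:*

* (i) *$\sum_n\|x_{n+1}-x_n\|<+\infty$, and $\{x_n\}$ converges to a point of $\mathcal S$;*
* (ii) *$\lambda_nr_n=o(n^{-2})$ and $\|x_{n+1}-x_n\|=o(n^{-1})$;*
* (iii) *$\omega(\beta)\to0$ as $\beta\to\infty$, and for large $n$*

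$$-r_n-2\omega(\beta_n/2)\le\Phi(x_{n+1})-\Phi^*\le r_n,\qquad\beta_ng(x_{n+1})\le2r_n+2\omega(\beta_n/2).$$

*In particular, $\Phi(x_n)\to\Phi^*$ if $\inf_nn^2\lambda_n>0$. If Assumption 1(IV) is dropped, (i) remains true whenever $\{x_n\}$ is bounded.*

*Proof* Algorithm 1 is the iteration (3) with $\psi_t=\lambda(t)f$ and $\phi_t=\lambda(t)(h+\beta(t)g)$. By (I), (II) and monotonicity, $\lambda(t)(L_h+\beta(t)L_g)\le L<1$ for large $t$. To verify Assumption 2, it remains to check polynomial growth.

Fix $n_0$ such that $\Omega_{n_0}$ has a minimizer. For large $n$, the function

$$G_n:=\lambda_n(\Omega_{n_0}-\min\Omega_{n_0})+\lambda_n(\beta_n-\beta_{n_0})g$$

is nonnegative and differs from $F_n$ by a constant. Its two coefficients are positive, bounded and eventually monotone. Hence $G_n\le(1+\tau_n)G_{n-1}$ for a summable sequence $\tau_n\ge0$. Inequality (7) with $v=x_n$ gives

$$G_n(x_{n+1})+\tfrac12\|x_{n+1}-x_n\|^2\le(1+\tau_n)\Big(G_{n-1}(x_n)+\tfrac12\|x_n-x_{n-1}\|^2\Big).$$

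So the steps are bounded and $\|x_n\|=O(n)$. Theorem 1 now yields finite length, statement (ii), and $\sum_nn\lambda_nr_n<+\infty$.

Let $z_n$ be bounded minimizers of $\Omega_n$. Since $\Omega_n(z_n)\le\Phi^*$, their cluster points lie in $\arg\min g$. Therefore $\liminf\Omega_n(z_n)\ge\liminf\Phi(z_n)\ge\Phi^*$. As $\omega$ is nonincreasing, $\omega(\beta)\to0$. The estimates in (iii) follow by combining

$$\Phi(x_{n+1})-\Phi^*+\beta_ng(x_{n+1})\le r_n,\qquad\Phi(x_{n+1})-\Phi^*+\tfrac{\beta_n}2g(x_{n+1})\ge-\omega(\beta_n/2).$$

Because $\sum n\lambda_n=+\infty$, we have $r_n\to0$ along a subsequence. Along it, $g(x_{n+1})\to0$ and $\Phi(x_{n+1})\to\Phi^*$. By lower semicontinuity, the limit of $\{x_n\}$ lies in $\mathcal S$.

For the last assertion, replace $f$ by $f+\delta_{B'}$, where $B'$ is a closed ball containing the iterates and a point of $\mathcal S$. The iterates do not change, (IV) holds, and the new solution set is $\mathcal S\cap B'$. □

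We next show that the bound on $a$ cannot be improved. In the example, a slowly decaying transversal oscillation pushes the iterates along the solution set.

**Theorem 3** *Let $a\in(0,3/2]$ and $\alpha_n=n/(n+a)$. There are semialgebraic $f,h,g$ on $\mathbb R^2$ and parameters satisfying (I), (II) and (IV) of Assumption 1, in the structure generated by the exponential function, for which Algorithm 1 generates an unbounded sequence. If $a<3/2$, then $\lambda$ and $\beta$ can be taken semialgebraic.*

*Proof* Take $f=g=0$, $L_g=1$ and

$$h(u,v):=\varphi\big(\sqrt{u^2+v^2}\big)-u,\qquad\varphi(r):=\begin{cases}(1+r^2)/2,&r\le1,\\ r,&r\ge1.\end{cases}$$

The function $h$ is convex with $1$-Lipschitz gradient, and $\mathcal S=\arg\min\Omega_n=[1,\infty)\times\{0\}$. Let

$$\lambda_n:=\frac1{(n+2)\log^2(n+2)},\qquad\beta_n:=\frac1{2\lambda_n}.$$

If $a<3/2$, one may instead take $\lambda_n:=(n+1)^{-\delta}$ with a rational $\delta\in(1,\min\{2,4-2a\})$. In both cases (I), (II) and (IV) hold, and

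$$\sum_n\lambda_n<+\infty,\qquad\sum_nn^{1-a}\sqrt{\lambda_n}=+\infty.\tag{16}$$

Start from $x_0=x_1=(1,1)$, and write $x_n=(u_n,v_n)$, $y_n=(\hat u_n,\hat v_n)$ and $\ell_n=\|y_n\|$. By induction, $u_n$ is nondecreasing, $\ell_n\ge\hat u_n\ge u_n\ge1$, and

$$u_{n+1}-u_n=\alpha_n(u_n-u_{n-1})+\frac{\lambda_n\hat v_n^2}{\ell_n(\ell_n+\hat u_n)},\qquad v_{n+1}=\Big(1-\frac{\lambda_n}{\ell_n}\Big)\hat v_n.\tag{17}$$

In particular $u_{n+1}-u_n\ge cn^{-a}$ for some $c>0$, which settles the case $a\le1$.

Let $a>1$ and suppose that $\{x_n\}$ is bounded. Then $\sum(u_{n+1}-u_n)<\infty$, so $\liminf n(u_{n+1}-u_n)=0$. Multiplying the first equation in (17) by $n+a$ and summing, we find

$$\sum_nn\lambda_n\hat v_n^2<+\infty.\tag{18}$$

Put

$$\theta_n:=\sqrt{\lambda_n/u_n},\qquad\xi_n:=v_n-v_{n-1},\qquad\zeta_n:=\theta_nv_n,\qquad\mathcal E_n:=\xi_n^2+\zeta_n^2.$$

The recursion for $(v_{n-1},v_n)$ is invertible, so $\mathcal E_n>0$. Below, $\epsilon_n$ stands for the terms of various absolutely summable sequences.

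The sequences $\theta_n^2$ and $\theta_n/n$ are summable. So is $\theta_n(1-u_n/\ell_n)$, by (18) and the bounds $0\le1-u_n/\ell_n\le u_n-u_{n-1}+\hat v_n^2$ and $\theta_n\le Cn\lambda_n$. Moreover, $\theta_{n+1}/\theta_n=1-b_n+\epsilon_n$, where $b_n:=1-\sqrt{\lambda_{n+1}/\lambda_n}=O(1/n)$. Thus (17) gives

$$\xi_{n+1}=\Big(1-\frac an\Big)\xi_n-\theta_n\zeta_n+\epsilon_n\sqrt{\mathcal E_n},\qquad\zeta_{n+1}=(1-b_n)\zeta_n+\theta_n\xi_n+\epsilon_n\sqrt{\mathcal E_n}.$$

It follows that

$$\mathcal E_{n+1}=\Big(1-\frac an-b_n+\epsilon_n\Big)\mathcal E_n-\Big(\frac an-b_n\Big)(\xi_n^2-\zeta_n^2),$$

$$\xi_{n+1}\zeta_{n+1}=\xi_n\zeta_n+\theta_n(\xi_n^2-\zeta_n^2)+\big(O(1/n)+\epsilon_n\big)\mathcal E_n.\tag{19}$$

The sequence $c_n:=(a/n-b_n)/\theta_n$ tends to $0$ at a polynomial rate. It has bounded variation, being the product of $\sqrt{u_n}$ and a bounded definable function of $n$. Hence $I_n:=\mathcal E_n+c_n\xi_n\zeta_n$ satisfies $I_n/\mathcal E_n\to1$ and $I_{n+1}=(1-a/n-b_n+\epsilon_n)I_n$. So $\mathcal E_n$ lies between two positive multiples of $n^{-a}\sqrt{\lambda_n}$, and $\sum n\mathcal E_n=+\infty$ by (16).

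By (19), the bounded sequence $n\xi_n\zeta_n/\theta_n$ has increments $n(\xi_n^2-\zeta_n^2)+\epsilon_n$, where we use $a>1$. Therefore $\sum n\zeta_n^2=+\infty$. On the other hand, $\zeta_n^2\le2\lambda_n\hat v_n^2+2\lambda_n\mathcal E_n$ and $n\mathcal E_n$ is bounded. So $\sum n\zeta_n^2<+\infty$ by (16) and (18), a contradiction. □

We end with two remarks on the parameters and on the hypotheses.

**Remark 2** Let the data be definable in a structure containing $t\mapsto t^\delta$, and let $\mathcal S$ be bounded. Then Assumption 1 holds for

$$\alpha_n=\frac n{n+a},\qquad\beta_n=n^\delta,\qquad\lambda_n=sn^{-\delta},\qquad a>\frac32,\quad0<\delta\le2,\quad0<s<\frac1{L_g}.$$

(i) Theorem 2 gives the last-iterate estimates $\Phi(x_n)-\Phi^*\le o(n^{\delta-2})$ and $g(x_n)=o(n^{-\delta})$, as well as $\Phi(x_n)\to\Phi^*$.

(ii) Suppose that $p$ is normal to $\arg\min g$ at some $u\in\mathcal S$ and that $-p\in\partial\Phi(u)$. The Fenchel–Young inequality then gives

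$$\omega(\beta)\le\beta\big[g^*(p/\beta)-\sigma_{\arg\min g}(p/\beta)\big].$$

So the expression in (2) enters Theorem 2(iii) only as an additive error, and its summability is irrelevant. If in addition $g\ge c\operatorname{dist}(\cdot,\arg\min g)^\rho$ with $c>0$ and $\rho>1$, then $\omega(\beta)=O(\beta^{-1/(\rho-1)})$. In that case $g(x_n)=o(n^{-2})+O(n^{-\delta\rho/(\rho-1)})$ for every $\delta\in(0,2]$.

**Remark 3** Theorem 2(ii) fails without definability, already for $d=1$ and the parameters of Remark 2 with any $\delta<2$.

Take $f=0$ and $h(x)=-x$. Let $g$ vanish on $(-\infty,0]$. Let $g'=2^{-j}$ on $A_j:=[\frac1{2j+1},\frac1{2j}]$ for $j\ge1$, with $g'$ affine between these intervals and constant on $[\frac12,\infty)$. Then $g$ is convex with Lipschitz gradient, and $\mathcal S=\{0\}$.

Let $l_j$ be the length of $A_j$, put $t_j:=2^{j/\delta}$, and let $n_\pm$ be integers nearest to $(1\pm l_j)t_j$. On $A_j$, the slope of $\lambda_n\Omega_n$ is negative for $n=n_-$ and positive for $n=n_+$, with modulus of order $l_jt_j^{-\delta}$. By convexity, the first estimate in Theorem 2(ii) would give

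$$x_{n_-+1}-x_{n_++1}\ge l_j-O(t_j^{\delta-2}/l_j)=(1-o(1))\,l_j.$$

This displacement occurs in $O(l_jt_j)$ steps, which contradicts the second estimate.

## 4 Conclusions

For definable convex problems in finite dimension, with definable parameters and a bounded penalty path, the accelerated penalization scheme needs no relation between the penalization parameters and the growth of the inner function. Under Assumption 1, its iterates have finite length, converge to an optimal solution, and follow the penalized optimal values at the accelerated rate. The threshold $a>3/2$ is exact in this class.

Finite dimension and definability are essential to our proofs, so the results do not contain the Hilbert space theorems of [10, 11], and the constants are not explicit. The example in Theorem 3 has an unbounded solution set. We do not know whether the iterates must converge for $1<a\le3/2$ when $\mathcal S$ is bounded.
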